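# A short proof of the Xie–Ahmed formula for distributionally robust simple integer recourse

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributionally robust simple integer recourse (DR-SIR) function is the worst-case expectation of a shortage that is rounded up to an integer. Xie and Ahmed computed it over all distributions on an interval with a given mean, assuming that the endpoints are nonnegative integers and that the mean is at least one unit from each. Their proof uses semi-infinite duality, an enumeration of extreme points and a calculus comparison of two candidate values. We prove the full theorem from one pointwise inequality and two distributions with two atoms each. Under the same assumptions, and for a bounded decision variable, we also represent the epigraph with one second-order cone and a number of binary variables logarithmic in the length of the interval.

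## 1 Introduction

### Background

In a two-stage model with simple integer recourse [4], a decision $z$ fixes supplies $x=Tz$, and any demand left uncovered is later bought in whole units. If the demand distribution is only partly known, the minimax approach of Scarf [6] and Žáčková [10] leads to the problem

$$
\min_{x,z}\Big\{c^\top z+\sum_{j=1}^n q_jf_j(x_j):\ z\in Z,\ x=Tz\Big\},\tag{1}
$$

where $q_j\ge0$ is a unit cost and

$$
f_j(x_j)=\sup_{\mathbb P\in\mathcal P_j}\mathbb E_{\mathbb P}\big\lceil(\tilde\xi_j-x_j)_+\big\rceil .\tag{2}
$$

Here $(a)_+=\max\{a,0\}$, and $\mathcal P_j$ consists of the probability distributions concentrated on $[L_j,U_j]$ with mean $\mu_j$. Each DR-SIR function $f_j$ can be studied separately, so we drop the index $j$.

For a known distribution, the structure of the expected rounded shortage was worked out by Louveaux and van der Vlerk [4] and by Klein Haneveld, Stougie and van der Vlerk [3]. The function (2) was introduced by Xie and Ahmed [9], who found its closed form and deduced a mixed-integer second-order conic (MISOC) representation. Later work includes ambiguity sets chosen to make the recourse function convex [8] and convex relaxations for more general integer recourse [11]. We know of no proof of the closed form other than the one in [9].

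That proof applies strong duality to (2) and reduces the semi-infinite dual to a finite linear program. It then lists and compares extreme points in two cases. Finally, it compares the two resulting expressions on each unit interval using first and second derivatives.

### Contributions

We keep the setting of [9], including its assumptions (A1)–(A3), which are recalled below.

- Under (A1)–(A2), we give a short proof of the main theorem of [9], including its regularity assertions. The two branches of the formula come from the two trivial bounds on the probability of a shortage. Both branches are lower bounds for every $x$, so they never have to be compared. No duality or extreme-point theorem is used.
- Under (A1)–(A3), we deduce a MISOC representation with one cone and $\lceil\log_2(U-L)\rceil+1$ binary variables. The representation in [9] uses $U-L$ cones and $U-L+1$ binary variables.

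Matching a pointwise bound with a discrete distribution is the classical way to prove sharp inequalities of Markov type; see [1, 2] and, for a recent account, [7]. Our two upper bounds correspond to the optimal dual solutions in [9], and our distributions are perturbations of those described there after the proof. The contribution is the direct argument that replaces their derivation. Squaring binary variables and using binary expansions, as we do in Section 3, are known devices in fractional 0–1 programming [5]. None of these results is needed to check the proofs.

## 2 Analytical Expression

### Main Result

The assumptions are as follows.

(A1) $L$ and $U$ are nonnegative integers.

(A2) $L+1\le\mu\le U-1$.

**Theorem 1** (Xie and Ahmed [9]). *Suppose that (A1)–(A2) hold. Then, for every $x\in\mathbb R$,*

$$
\begin{aligned}
f(x)&=\max\left\{\mu-x+1,\ \frac{(\mu-L)\lceil(U-x)_+\rceil}{\lceil(U-x)_+\rceil+x-L-1}\right\}\\[4pt]
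&=\begin{cases}
\mu-x+1, & x\le L+1,\\[2pt]
\dfrac{(\mu-L)\lceil(U-x)_+\rceil}{\lceil(U-x)_+\rceil+x-L-1}, & L+1<x<U,\\[8pt]
0, & x\ge U.
\end{cases}
\end{aligned}\tag{3}
$$

*The function $f$ is lower semicontinuous and piecewise convex, and it is continuous outside $\{L+1,\dots,U\}$.*

### Proof of Theorem 1

Put $k=\lceil(U-x)_+\rceil$ and $d=x-L-1$, so that $k+d\ge U-L-1\ge1$. The two entries of the maximum in (3) are

$$
A=\mu-L-d,\qquad B=\frac{(\mu-L)k}{k+d}.
$$

If $x\ge U$, then $f(x)=0=B\ge A$, which is (3). In steps (i) and (ii), let $x<U$ and write $N=\lceil(\tilde\xi-x)_+\rceil\in\{0,\dots,k\}$.

**(i) Upper bound.** For any distribution in $\mathcal P$,

$$
N+d\,\mathbf 1_{\{N>0\}}\le\tilde\xi-L.\tag{4}
$$

Indeed, this says $L\le\tilde\xi$ when $N=0$, and $\lceil\tilde\xi-x\rceil\le\tilde\xi-x+1$ when $N>0$. With $p=\mathbb P\{N>0\}$, we therefore have

$$
\mathbb EN+dp\le\mu-L,\qquad \mathbb EN/k\le p\le1 .
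$$

If $d\le0$, use $p\le1$ to get $\mathbb EN\le A$. If $d\ge0$, use $p\ge\mathbb EN/k$ to get $\mathbb EN\le B$.

**(ii) Lower bound.** Take $b$ in the nonempty interval $(x+k-1,\,U]$. Then $\lceil b-x\rceil=k$ and $b>U-1\ge\mu$. For any $a\in[L,\mu]$, the family $\mathcal P$ contains the distribution on $\{a,b\}$ with mass $(\mu-a)/(b-a)$ at $b$. We use two values of $a$.

- Let $a=L$. The atom at $b$ alone gives $f(x)\ge(\mu-L)k/(b-L)$.
- Let $a$ be the point of $b+\mathbb Z$ in $[L,L+1)\subseteq[L,\mu]$. Then $\tilde\xi-b$ is an integer, so $N\ge\lceil\tilde\xi-x\rceil=k+\tilde\xi-b$. This gives $f(x)\ge k+\mu-b$.

As $b\downarrow x+k-1$, these bounds tend to $B$ and $A$. Hence $f(x)\ge\max\{A,B\}$. Together with (i), this shows that $f(x)=\max\{A,B\}$, and that this value is $A$ for $d\le0$ and $B$ for $d\ge0$. Both lines of (3) follow.

**(iii) Regularity.** The function $f$ is affine on $(-\infty,L+1)$ and zero on $[U,\infty)$. On each $[U-i,U-i+1)$, for $i=1,\dots,U-L-1$, it equals the continuous convex function $(\mu-L)i/(i+x-L-1)$. Thus $f$ is piecewise convex, right-continuous, and continuous outside $\{L+1,\dots,U\}$. By (2) it is also nonincreasing, and a nonincreasing right-continuous function is lower semicontinuous. ∎

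**Remark.** Steps (i) and (ii) do not use (A1), so (3) holds for all real $L,U$ satisfying (A2).

The limit in step (ii) cannot be avoided, because the supremum in (2) is not attained when $x<U$. If $p=0$, then $\mathbb EN=0<B\le f(x)$. If $p>0$, then (4) is strict with positive probability, and step (i) gives $\mathbb EN<f(x)$. For $x<U$, the worst-case distributions listed in [9] should therefore be read as limits of maximizing sequences.

## 3 Mixed-Integer Conic Reformulation

### Main Result

We now bound the decision variable.

(A3) $|x|\le M$ for a given constant $M\ge U$.

The set to be represented is $W=\{(x,w):w\ge f(x),\ |x|\le M\}$. Put

$$
m=\mu-L,\qquad r=\lceil\log_2(U-L)\rceil,\qquad \gamma_0=U+\lceil M\rceil,\qquad \gamma_i=2^{i-1}\quad(i=1,\dots,r).
$$

**Theorem 2.** *Suppose that (A1)–(A3) hold. Then $(x,w)\in W$ if and only if there are $y\in\{0,1\}^{r+1}$ and $s,t\in\mathbb R$ such that*

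$$
|x|\le M,\qquad w\ge\mu-x+1,\qquad t=\sum_{i=0}^r\gamma_iy_i\ge U-x,\qquad s=t+x-L-1,\tag{5a}
$$

$$
\Big\|\big(w-s,\ 2\sqrt{m\gamma_0}\,y_0,\ \dots,\ 2\sqrt{m\gamma_r}\,y_r\big)\Big\|_2\le w+s.\tag{5b}
$$

**Remark.** It is asserted in [9] that the discontinuities of $f$ force $\Omega(U-L)$ constraints. Theorem 2 shows that they do not. We make no claim about the strength of the continuous relaxation of (5).

### Proof of Theorem 2

Keep the notation $k,d,A,B$ of Section 2.

**(i)** Call an integer $t\ge0$ *admissible* if $t\ge U-x$. The least admissible integer is $k$. For admissible $t$ we have $t+d\ge1$, and we set

$$
B_t=\frac{mt}{t+d}=m-\frac{md}{t+d}.
$$

Then $B_k=B$, and $B_t$ is nondecreasing in $t$ if $d\ge0$ and nonincreasing if $d\le0$. By Theorem 1,

$$
\max\{A,B_t\}\ge f(x),\quad\text{with equality if } t=k \text{ or } d\le0.\tag{6}
$$

**(ii)** Under (5a), $t$ is admissible and $s=t+d>0$. Since $y_i^2=y_i$, inequality (5b) is equivalent to $mt\le ws$, that is, to $w\ge B_t$. So every solution of (5) has $w\ge\max\{A,B_t\}\ge f(x)$.

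**(iii)** Conversely, let $(x,w)\in W$. If $d\ge0$, then $k\le U-L-1<2^r$, and we choose $y$ so that $t=k$. If $d<0$, we choose $y=(1,0,\dots,0)$, so that $t=\gamma_0\ge U-x$. In both cases equality holds in (6), and (5) is satisfied. ∎

**Remark.** Relation (6) also verifies the original formulation, which we take in the form (17) used in the proof of [9, Theorem 2]. It has binary variables $\chi$ and $y_i$, for $0\le i\le U-L-1$, and the constraints

$$
\begin{gathered}
|x|\le M,\qquad w\ge A,\qquad w\ge m(1-\chi),\qquad im\,y_i^2\le w\big[(i-L-1)y_i+u\big]\ \text{ for all } i,\\
\sum_i y_i=\chi,\qquad \sum_i iy_i\ge U\chi-u,\qquad x=u+v,\qquad (L+1)\chi\le u\le M\chi,\qquad |v|\le M(1-\chi).
\end{gathered}
$$

For $\chi=0$ and $|x|\le M$, these reduce to $w\ge\max\{A,m\}$. This bound equals $f(x)$ if $d\le0$, and it is at least $f(x)$ if $d\ge0$, since then $B\le m$. For $\chi=1$, they reduce to $L+1\le x\le M$ and $w\ge\max\{A,B_i\}$ for some admissible $i\le U-L-1$. By (6), this is equivalent to $L+1\le x\le M$ and $w\ge f(x)$. The union of the two cases is $W$.

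## 4 Numerical Illustration

Take $L=20$, $U=80$ and $\mu=50$, the ambiguity set used in [9]. For an integer $x<80$, the upper atom in step (ii) of the proof of Theorem 1 ranges over $b\in(79,80]$.

At $x=25$, the distribution on $\{20,b\}$ has expected rounded shortage $1650/(b-20)$, which tends to $f(25)=1650/59$ as $b\downarrow79$. The limiting distribution on $\{20,79\}$ gives only $1620/59$. At $x=10$, the distribution on $\{b-59,b\}$ gives $120-b$, which tends to $f(10)=41$.

For these data, (5) has one cone and 7 binary variables, against 60 cones and 61 binary variables in [9].

## 5 Conclusions and Future Research

The closed form of the one-sided DR-SIR function follows from inequality (4) and a pair of two-point distributions. With a bounded decision variable, it gives a MISOC formulation with logarithmically many binary variables. It remains to be tested whether this formulation is solved faster in practice. We have not treated two-sided penalties or second-moment information, the extensions proposed in [9].
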